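# The Stepsize Threshold for $O(1/n)$ Convergence of RVI $Q$-Learning Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synchronous relative value iteration (RVI) $Q$-learning with stepsizes $c/(n+K_0)$ is known to have an $O(1/n)$ mean-squared Bellman residual on every finite weakly communicating Markov decision process (MDP) once $c\ge 2^8K^2$, where $K$ is an explicit linear regularity constant. We ask how small $c$ can be on a given MDP. We prove that the critical value cannot be computed, or approximated within any constant factor, even when the model is known and all transition probabilities are positive. From a counter machine and an integer $\Lambda\ge2$, we construct an MDP with $K=\Theta(\Lambda)$ whose critical value is $1/2$ if the machine halts and $\Lambda/2$ otherwise. For the classical stepsizes $1/n$ and any $\eta>0$, it is therefore undecidable whether the mean-squared residual is $\Theta(1/n)$ or $\Omega(n^{-\eta})$. Every computable tuning rule that guarantees the $O(1/n)$ rate must choose $c=\Omega(K)$ on some MDPs for which $c=1$ suffices.

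## 1 Introduction

Average-reward reinforcement learning models systems that run indefinitely and are judged by their long-run performance. Its value-based algorithms are stochastic approximation schemes, and with stepsizes of order $1/n$ their convergence exponent depends on the leading constant of the stepsize. Too small a constant turns a mean-squared error of order $1/n$ into an arbitrarily slow power of $n$. In discounted problems the slowdown is governed by the discount factor, which also prescribes the remedy [10, 21]. Average-reward problems have no such parameter.

RVI $Q$-learning is due to Abounadi, Bertsekas and Borkar [1]. Kar, Chandak, Singh and Bhatnagar [13] recently proved that its synchronous version has an $O(1/n)$ mean-squared Bellman residual on every finite weakly communicating MDP. They show that the centered Bellman operator is linearly regular with an explicit constant $K$, and they use stepsizes $c/(n+K_0)$ with $c\ge2^8K^2$. Their result makes the following quantity finite.

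**Definition 1 (Critical constant).** A number $c>0$ is *sufficient* for an MDP $\mathcal M$ if the stepsizes $\alpha_n=c/(n+K_0)$ give an $O(1/n)$ mean-squared Bellman span residual, for every initial $Q$-function and every integer $K_0\ge0$ with $\alpha_1\le1$. The *critical constant* is
$$c^\star(\mathcal M):=\inf\{c_0>0:\text{ every }c>c_0\text{ is sufficient for }\mathcal M\}.$$

By [13, Theorem 1 and Remark 2], $c^\star\le2^8K^2$. What is its exact value? For a mean field that is smooth at the solution, with non-degenerate noise, the threshold is determined by the eigenvalues of the Jacobian [10]. The theorem of [13] also covers MDPs with tied optimal actions, where there is no Jacobian. One might expect a nonlinear spectral gap, computable from the model, to take over in that case. We show that no computable quantity does, even approximately.

**Contributions.**

1. We construct MDPs with positive transition probabilities whose critical constant is $1/2$ or $\Lambda/2$, according as a given machine halts or not. We determine their convergence exponent for every non-critical $c$ and every initialization (Theorem 1).
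2. We deduce that the exponent for the stepsizes $1/n$ admits no nontrivial approximation, and that computable tuning rules lose a factor of order $K$ (Corollary 1).
3. We show that, when the stepsizes $1/n$ do give the $O(1/n)$ rate, its prefactor has no computable bound (Corollary 1). Explicit finite-time theorems such as that of [13] must therefore omit some instances on which the rate holds.

**Overview of the argument.** We begin with a piecewise linear flow that simulates the machine. If the machine halts, every trajectory leaves a prescribed set, including trajectories that encode no meaningful configuration. Otherwise, one trajectory stays in the set and tolerates exponentially decaying perturbations.

Any homogeneous piecewise linear field can be scaled down until it fits inside the transition probabilities of an MDP. This scaling also shrinks the difference between the two decay rates. To obtain a large difference, we store each coordinate in a long chain of states whose output is fed back through a gate. While the gate is open, the chain keeps its content and runs the simulation exactly on its total. Leaving the prescribed set closes the gate, and the chain then empties at unit rate. The gate does not depend on the machine, and the part that does can be made arbitrarily small.

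Finally, we show that the sampled algorithm has the same two rates. For the slow rate, a suitable finite sequence of samples starts the simulation, and the later noise decays too quickly to disturb it.

**Related work.** Wan, Yu and Sutton [23] prove asymptotic convergence of RVI $Q$-learning for weakly communicating MDPs. Kar et al. [14] give gap-free $\widetilde O(n^{-1/6})$ residual bounds for stepsizes of order $n^{-2/3}$. Zurek and Chen [24] independently establish linear regularity, under the name Bellman sharpness, and derive geometric rates for relaxed value iteration. Devraj and Meyn [10] relate the $1/n$ rate of relative $Q$-learning to a spectral gap, and Lee [17] treats $Q$-learning as a switched system. We know of no earlier uncomputability result for the convergence rate of tabular $Q$-learning.

The closest undecidability result is that of Blondel, Bournez, Koiran and Tsitsiklis [4] on the stability of saturated linear maps. Stability has recently been shown undecidable for polynomial vector fields [16, 20] and continuous-time switched systems [25]. Our operators are monotone, convex span contractions, so they are always stable and only their rate is in question. Undecidability of a threshold also need not prevent approximation, as the joint spectral radius shows [5]. For Bellman operators, Balaji et al. [2] prove that finite-horizon value iteration is EXPTIME-complete, and Varonka and Watanabe [22] study reachability.

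The simulation adapts known devices. These are Hooper's recursion [11] and its reversible forms [8, 15], Bennett's history tape [3], the encoding of stacks by real numbers [19], and clocked differential equations [6]. Subtraction is represented by a common offset, as in [2].

**Organization.** Section 2 states the results. Section 3 constructs a flow with two possible growth rates. Section 4 embeds it in an MDP and analyzes the sampled iteration. Section 5 concludes. Appendices A and B construct the simulation.

## 2 Setup and Main Results

### 2.1 Average-Reward MDPs

**Notation.** We write $\|\cdot\|$ for the sup-norm, $\|x\|_{\rm sp}=\max x-\min x$, and $z_+=\max\{z,0\}$. For $t\ge0$, $\operatorname{clip}(z,t)=\max\{-t,\min\{z,t\}\}$, applied coordinatewise.

An MDP $(\mathcal S,\mathcal A,p,r)$ has finite state and action sets and rewards $r(s,a,s')\in[0,1]$. It is *positive* if $p$ and $r$ are rational and every $p(s,a,s')$ is positive. Such an MDP is weakly communicating. Put
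$$V_Q(s)=\max_aQ(s,a),\qquad (Pv)(s,a)=\sum_{s'}p(s,a,s')v(s'),\qquad BQ=\bar r+PV_Q,$$
where $\bar r$ is the expected one-step reward. The linear regularity constant of [13] is
$$K=\max\{1+\mathcal T,\ (1+3D)(1+1/\Delta_{\rm pol})\}.$$
For a positive MDP, $D$ is the diameter and $\mathcal T$ is the largest expected hitting time of a state under an optimal stationary deterministic policy. The gap $\Delta_{\rm pol}$ is the least positive loss in average reward of a stationary deterministic policy, or $1$ if all such policies are optimal.

### 2.2 Synchronous RVI $Q$-Learning

Given a deterministic $Q_0$, a normalization functional $f$, and independent samples $Y^n_{s,a}\sim p(s,a,\cdot)$, the algorithm is
$$Q_{n+1}(s,a)=Q_n(s,a)+\alpha_{n+1}\Big(r(s,a,Y^{n+1}_{s,a})+V_{Q_n}(Y^{n+1}_{s,a})-Q_n(s,a)-f(Q_n)\Big).\tag{1}$$
Throughout, $\alpha_n=c/(n+K_0)\le1$. The residual is $\rho_n:=\|Q_n-BQ_n\|_{\rm sp}$. Changing $f$ only adds constant vectors to the iterates, so $\rho_n$ does not depend on $f$.

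### 2.3 Convergence Rates and Uncomputability

A two-counter machine is a finite program that can increment, decrement and test two non-negative counters. It is undecidable whether such a machine halts from zero counters [18].

**Theorem 1.** *There are an absolute constant $C$ and an algorithm that, given a two-counter machine $\mathsf Z$ and an integer $\Lambda\ge2$, outputs a positive MDP $\mathcal M(\mathsf Z,\Lambda)$ with the following properties.*

*(i) The number of states depends only on $\Lambda$, and $\Lambda\le|\mathcal S|\le K\le C\Lambda$.*

*(ii) Let $\lambda=1$ if $\mathsf Z$ halts, and $\lambda=1/\Lambda$ otherwise. For all $Q_0$, $f$, $c$ and $K_0$ as above,*
$$\mathbb E\rho_n^2=\begin{cases}\Theta(1/n),&2c\lambda>1,\\ n^{-2c\lambda+o(1)},&2c\lambda<1.\end{cases}$$

*In particular, $c^\star=1/2$ if $\mathsf Z$ halts, and $c^\star=\Lambda/2$ otherwise.*

The implied constants in (ii) depend on the instance and on $Q_0,c,K_0$. All actions of these MDPs are optimal. The theorem thus concerns the accuracy of the $Q$-function, and says nothing about the loss of the greedy policy.

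**Corollary 1 (Uncomputability).** *Consider algorithms that receive a positive MDP and always terminate.*

*(i) Let $\alpha_n=1/n$ and $\eta\in(0,1)$. No algorithm distinguishes $\mathbb E\rho_n^2=\Theta(1/n)$ from $\mathbb E\rho_n^2=\Omega(n^{-\eta})$, even for a fixed number of states depending only on $\eta$.*

*(ii) No algorithm approximates $c^\star$ within a constant factor. If an algorithm always returns a sufficient rational $c$, then it returns $c\ge K/(2C)$ on some MDPs with $c^\star=1/2$ and arbitrarily large $K$.*

*(iii) Let $\alpha_n=1/n$ and $Q_0=0$. No algorithm returns an integer $A(\mathcal M)$ such that $\mathbb E\rho_n^2\le A(\mathcal M)/n$ for all $n\ge1$ whenever $c^\star(\mathcal M)=1/2$.*

## 3 A Homogeneous Flow with Two Possible Growth Rates

### 3.1 Setup

Call a map *PL* if it is continuous and is affine, with rational coefficients, on each of finitely many rational polyhedra covering its domain. Sums, maxima and compositions of PL maps are PL and can be computed. The following proposition is proved in Appendix B.

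**Proposition 1 (Simulation).** *From $\mathsf Z$ one can compute PL maps $g:\mathbb R^{14}\to[-1,1]^{14}$ and $\psi:\mathbb R^{14}\to[0,1]$ such that $\Omega:=\{\psi=0\}$ lies in $[-\frac12,\frac12]^{14}$ and the following hold.*

*(a) If $\mathsf Z$ halts, no solution of $\dot w=g(w)$ stays in $\Omega$ for all $t\ge0$.*

*(b) Otherwise, there are a compact set $\Omega'\subset\operatorname{int}\Omega$ and a point $w^\star\in\Omega'$ with this property. For every $\mu>0$ there is $\delta>0$ such that every Lipschitz path on any interval $[0,t']$, with $w(0)=w^\star$ and $\|\dot w-g(w)\|\le\delta e^{-\mu t}$ a.e., stays in $\Omega'$.*

Put $\hat g(R,W)=Rg(W/R)$ for $R>0$ and $\hat g(R,W)=0$ for $R\le0$. Define $\hat\psi$ in the same way. Since $g$ and $\psi$ are bounded, both maps are PL and positively homogeneous.

Fix $N\ge1$. The state of our flow is $x=(x_1,\dots,x_N)$, where
$$x_j=(R_j,b_j,W_j)\in\mathbb R\times\mathbb R\times\mathbb R^{14}.$$
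Set $x_{N+1}=0$, and write $\bar x=(\bar R,\bar b,\bar W)=\sum_jx_j$. For a rational $\epsilon>0$, define $F=(F^R,F^b,F^W)$ by
$$\begin{aligned}
F^R(x)&=\min\{R_1,\,2R_1-b_1\}_+,\\
F^b(x)&=\min\{b_1,\,2R_1\}_++\epsilon\big[\hat\psi(\bar R,\bar W)+\min\{R_1,\,\|W_1\|-R_1\}_+\big],\\
F^W(x)&=\operatorname{clip}(W_1,(R_1)_+)+\epsilon\,\hat g(\bar R,\bar W).
\end{aligned}\tag{2}$$
The flow is $\dot x=\Phi(x)$, where
$$\Phi(x)_j=x_{j+1}-x_j+F(x)/N.\tag{3}$$
Summing over $j$ gives $\dot{\bar x}=F(x)-x_1$.

Here $R$ sets the scale and $\bar W/\bar R$ carries the simulation. Failures of the simulation accumulate in $b$, which cuts off the feedback to $R$ once $b_1\ge2R_1$.

### 3.2 The Growth Dichotomy

**Theorem 2.** *There is a rational $\epsilon_N>0$, computable from $N$, such that the following hold for $0<\epsilon\le\epsilon_N$.*

*(i) Let $\chi=-1$ if $\mathsf Z$ halts, and $\chi=0$ otherwise. For every $\eta>0$ there is $C_\eta$ such that all solutions satisfy $\|x(t)\|\le C_\eta e^{(\chi+\eta)t}\|x(0)\|$ for $t\ge0$.*

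*(ii) If $\mathsf Z$ does not halt, there is $x^\star\ne0$ with the following property. For every $\mu>0$ there is $\delta>0$ such that every locally Lipschitz path with*
$$X(0)=x^\star,\qquad\|\dot X(t)-\Phi(X(t))\|\le\delta e^{-\mu t}\sup_{s\le t}\|X(s)\|\quad\text{a.e.}$$
*satisfies $\|X(t)+\Phi(X(t))\|\ge1/(2N)$ for all $t\ge0$.*

### 3.3 Proof of the Growth Dichotomy

#### 3.3.1 Uniform Bounds

Let
$$\chi_0=\lim_{t\to\infty}\frac1t\log\max_{\|x(0)\|=1}\|x(t)\|,$$
which exists by submultiplicativity. We assume $\chi_0>-1$ and show that $\chi_0=0$ and that $\mathsf Z$ does not halt. This proves (i).

*Step 1: an extremal solution.* The field $\Phi$ is Lipschitz and positively homogeneous. It therefore induces a two-sided flow $u=x/\|x\|_2$ on the unit sphere, and $\frac d{dt}\log\|x\|_2=\langle u,\Phi(u)\rangle$.

For a continuous flow on a compact metric space, the limit of the largest time average of a continuous function equals its integral against some ergodic invariant measure. Indeed, one takes a limit of the empirical measures of maximizing segments, and then an ergodic component; see [12]. Apply Poincaré recurrence to this measure, and Birkhoff's theorem to the reversed flow. We obtain a nonzero solution on $\mathbb R$ whose direction $u(t)$ is forward recurrent and for which
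$$\|x(-t)\|=e^{-\chi_0t+o(t)},\qquad t\to\infty.\tag{4}$$

The semigroup of $\dot x_j=x_{j+1}-x_j$ has norm $e^{-t+o(t)}$. Since $\chi_0>-1$, variation of constants from time $-\infty$ gives
$$x_j(t)=\int_0^\infty k_j(s)F(x(t-s))\,ds,\qquad k_j(s)=\frac{e^{-s}}N\sum_{l=0}^{N-j}\frac{s^l}{l!}>0.\tag{5}$$
As $F^R,F^b\ge0$, we get $R,b\ge0$.

Suppose that $R_j(t)=0$ for some $j,t$. By (5), $F^R$ and then $R$ vanish on $(-\infty,t]$. Since $F(x)=0$ whenever $R=0$, this forces $x(t)=0$, a contradiction. Hence every $R_j(t)$ is positive.

*Step 2: a monotone ratio.* Along this solution,
$$F^b\ge(b_1/R_1)F^R.\tag{6}$$
If $b_1\le2R_1$, this follows from $F^b\ge b_1$ and $F^R\le R_1$. Otherwise $F^R=0$.

For a constant $m$, the vector $z=b-mR$ therefore satisfies
$$\dot z_j\ge z_{j+1}-z_j+\frac{F^R}{NR_1}z_1.$$
This linear system is cooperative, so it preserves $z\ge0$. Consequently $m(t):=\min_jb_j(t)/R_j(t)$ is non-decreasing. It is also a continuous function of the recurrent direction $u(t)$ on the region $R>0$. It must therefore equal a constant $m\ge0$.

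*Step 3: the simulation is exact.* For this $m$, (6) gives $F^b-mF^R\ge0$. At each time, some coordinate of $b-mR$ vanishes. By (5), $F^b=mF^R$ at all times, and then $b=mR$.

Since $F^R=R_1\min\{1,2-m\}_+$ is not identically zero, we have $m<2$. Writing $[\cdots]$ for the bracket in (2), we obtain
$$mR_1+\epsilon[\cdots]=F^b=mF^R\le mR_1.$$
So the bracket vanishes, which means that $\bar W/\bar R\in\Omega$ and $\|W_1\|\le R_1$. Moreover, $F^R=R_1$. This follows from the display if $m>0$, and from the formula for $F^R$ if $m=0$.

It follows that $\dot{\bar R}=0$ and $\dot{\bar W}=\epsilon\bar Rg(\bar W/\bar R)$. Thus $w=\bar W/\bar R$ solves $\dot w=\epsilon g(w)$ and stays in $\Omega$. By Proposition 1(a), $\mathsf Z$ does not halt.

Finally, $\bar R$ is a positive constant and $\|F\|=O(\bar R)$. By (5), $\|x(t)\|$ is bounded above and away from zero. Then (4) gives $\chi_0=0$. ∎

#### 3.3.2 Persistence under Perturbations

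Let $(Ax)_j=x_{j+1}-x_j+x_1/N$. In each coordinate, $\dot x=Ax$ is the forward equation of an irreducible Markov chain with stationary law
$$\omega_j=\frac{2(N+1-j)}{N(N+1)}.$$
The projection $(\Pi x)_j=x_j-\omega_j\bar x$ commutes with $A$. Doeblin's argument gives a computable integer $\Gamma_N\ge\max\{1,\int_0^\infty\|e^{tA}\Pi\|\,dt\}$. Set
$$\epsilon_N=\frac{\omega_1}{40\Gamma_N},\qquad x^\star_j=\omega_j\,(1,\tfrac12,w^\star).$$

The point $x^\star$ lies in the bounded open set
$$\mathcal O=\Big\{|\bar R-1|<\tfrac1{10},\ \ |\bar b-\tfrac12|<\tfrac1{10},\ \ \bar W/\bar R\in\operatorname{int}\Omega,\ \ \|\Pi x\|<\tfrac{\omega_1}{10}\Big\}.$$
On $\mathcal O$ we have $R_1>0.8\,\omega_1$, $0<b_1<0.7\,\omega_1$ and $\|W_1\|<0.65\,\omega_1$. Hence $F(x)=x_1+\epsilon(0,0,\hat g(\bar R,\bar W))$ there.

Until $X$ first leaves $\mathcal O$, the perturbation is $O(\delta e^{-\mu t})$. During this period,
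$$\bar R=1+O(\delta),\qquad\bar b=\tfrac12+O(\delta),\qquad\|\Pi X\|\le\Gamma_N(2\epsilon+O(\delta))\le\tfrac{\omega_1}{20}+O(\delta),$$
and $w=\bar W/\bar R$ satisfies $\dot w=\epsilon g(w)+O(\delta e^{-\mu t})$. For small $\delta$, Proposition 1(b), applied after rescaling time, keeps $w$ in $\Omega'$.

Thus $X$ stays in a compact subset of $\mathcal O$ and never exits. On $\mathcal O$, the $R$-coordinates of $X+\Phi(X)$ sum to $\bar R>1/2$. This proves (ii). ∎

## 4 Proofs of the Main Results

### 4.1 The MDP and Its Bellman Operator

A positively homogeneous PL function becomes convex after adding a large multiple of $\sum_k|\ell_k|$, where the hyperplanes $\ell_k=0$ contain all walls between its pieces. The convex function is then the maximum of its linear pieces.

Write (2) as $F(x)=F_0(x_1)+\epsilon F_1(x)$. Apply the preceding observation separately to $F_0$ and $F_1$, in each case adding the same function to all 16 coordinates. This gives
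$$F^i=h_i-h_0,\qquad i=1,\dots,16,$$
where each of $h_0,\dots,h_{16}$ is a maximum of finitely many rational linear forms $\ell'(x_1)+\epsilon\ell''(x)$. The forms $\ell'$ do not depend on $\mathsf Z$ or $N$, and the forms $\ell''$ do not depend on $\epsilon$.

**States and actions.** Let $\mathcal S=\{0\}\cup(\{1,\dots,16\}\times\{1,\dots,N\})$. For $v\in\mathbb R^{\mathcal S}$, define $(Lv)^i_j=v(i,j)-v(0)$, so that $\|Lv\|\le\|v\|_{\rm sp}\le2\|Lv\|$. Then
$$h_i(Lv)=\max_{a\in\mathcal A}\langle d_{i,a},v\rangle,\qquad d_{i,a}=d'_{i,a}+\epsilon d''_{i,a},$$
where the entries of each $d_{i,a}$ sum to zero. By repeating vectors, we use one action set $\mathcal A$ for all $i$ and arrange that $d_{0,1}=d_{0,2}$.

The vectors $d'_{i,a}$ are supported on the 17 states $\mathcal S_1=\{0\}\cup\{(i,1)\}_i$. Their entries are bounded in absolute value by an absolute integer $C_0$. Set
$$C_1=17(C_0+1)+2,\qquad N=C_1(\Lambda-1),\qquad\gamma=1/\Lambda.$$
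Choose a rational $\epsilon\in(0,\epsilon_N]$ with $\epsilon\|d''_{i,a}\|\le1/|\mathcal S|$ for all $i,a$. The vector
$$\nu(s)=(C_0+1)\mathbf 1\{s\in\mathcal S_1\}+2/|\mathcal S|$$
has total mass $C_1$. Moreover, $\nu+d_{i,a}$ is positive everywhere and is at least $1$ on $\mathcal S_1$.

**Transitions.** Put $(i,j)^+=(i,j+1)$ for $j<N$, and $(i,N)^+=0^+=0$. Let $i(s)$ be the first coordinate of $s$, with $i(0)=0$. Define
$$p(s,a,s')=\frac{N\mathbf 1\{s'=s^+\}+\nu(s')+d_{i(s),a}(s')}{C_1\Lambda}.$$
These are positive probabilities, since $N+C_1=C_1\Lambda$. Let $p_0$ be the smallest of them.

The operator $Tv:=V_{Pv}$ satisfies
$$(Tv)(s)=(1-\gamma)\Big(v(s^+)+\frac{\langle\nu,v\rangle+h_{i(s)}(Lv)}N\Big).$$
Subtracting the value at state $0$ gives
$$LTv=(1-\gamma)\big(x+\Phi(x)\big),\qquad x=Lv.\tag{7}$$

**Rewards.** Fix distinct nonzero states $s_\uparrow,s_\downarrow$, and set
$$r(s,a,s')=\frac12+\frac{p_0}{2p(s,a,s')}\big(\mathbf 1\{s'=s_\uparrow\}-\mathbf 1\{s'=s_\downarrow\}\big)\in[0,1].$$
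This completes the definition of $\mathcal M(\mathsf Z,\Lambda)$. Since $\bar r\equiv1/2$, every policy is optimal and $\Delta_{\rm pol}=1$. Also $\|PV_Q\|_{\rm sp}\le(1-p_0)\|Q\|_{\rm sp}$, so
$$p_0\|Q_n\|_{\rm sp}\le\rho_n\le2\|Q_n\|_{\rm sp}.\tag{8}$$

**Proof of Theorem 1(i).** Under any policy, each step reaches a prescribed state of $\mathcal S_1$ with probability at least $1/(C_1\Lambda)$. From $(i,1)$, the chain proceeds directly to $(i,j)$ with probability at least $(1-\gamma)^N\ge e^{-C_1}$. All expected hitting times are therefore at most $2C_1e^{C_1}\Lambda$, which gives $K\le C\Lambda$.

Under a fixed policy, some state has stationary mass at most $1/|\mathcal S|$. Its expected return time is at least $|\mathcal S|$, so $K\ge1+\mathcal T\ge|\mathcal S|=16N+1\ge\Lambda$. ∎

### 4.2 Sampling Noise

From now on we take $f\equiv1/2$, which leaves $\rho_n$ unchanged. Then (1) reads
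$$Q_{n+1}=(1-\alpha_{n+1})Q_n+\alpha_{n+1}(PV_{Q_n}+M_{n+1}),$$
where $M_n$ is a martingale difference sequence. Step $n$ increases the span by at most $\alpha_n$. Hence, on every sample path,
$$\|M_{n+1}\|\le1+\|Q_n\|_{\rm sp}=O(\log n).\tag{9}$$

We average the noise as in [7]. Choose a starting index $n_0$ and a vector $v_{n_0}$. Set $\xi_{n_0}=Q_{n_0}-Pv_{n_0}$, and let
$$v_{n+1}=(1-\alpha_{n+1})v_n+\alpha_{n+1}V_{Q_n},\qquad\xi_{n+1}=(1-\alpha_{n+1})\xi_n+\alpha_{n+1}M_{n+1}.$$
By induction, $Q_n=Pv_n+\xi_n$, so $\|V_{Q_n}-Tv_n\|\le\|\xi_n\|$. By (7), $x_n=Lv_n$ satisfies
$$x_{n+1}=x_n+\alpha_{n+1}(\Psi(x_n)+e_n),\qquad\|e_n\|\le2\|\xi_n\|,\tag{10}$$
where $\Psi(x)=(1-\gamma)\Phi(x)-\gamma x$.

### 4.3 Upper Bounds

**Lemma 1.** *We have $\mathbb E\|Q_n\|_{\rm sp}^2\le n^{-\min\{2c\lambda,1\}+o(1)}$. If $2c\lambda>1$, then $\mathbb E\|Q_n\|_{\rm sp}^2=O(1/n)$.*

*Proof.* Take $n_0=0$ and $v_0=0$. If $x(t)$ solves $\dot x=\Phi(x)$, then $e^{-\gamma t}x((1-\gamma)t)$ solves $\dot x=\Psi(x)$. Since $-\gamma+(1-\gamma)\chi=-\lambda$, Theorem 2(i) shows that the flow $\varphi_t$ of $\Psi$ satisfies $\|\varphi_t(x)\|\le e^{-\lambda t+o(t)}\|x\|$, uniformly in $x$.

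Fix $0<\lambda''<\lambda'<\lambda$, and define $\mathcal V(x)=\sup_{t\ge0}e^{\lambda't}\|\varphi_t(x)\|$. The supremum can be restricted to a fixed bounded interval, so $\mathcal V$ is Lipschitz. Moreover,
$$\mathcal V(x)\ge\|x\|,\qquad\mathcal V(\varphi_\alpha(x))\le e^{-\lambda'\alpha}\mathcal V(x),\qquad\|x+\alpha\Psi(x)-\varphi_\alpha(x)\|=O(\alpha^2\|x\|).$$
Put $U_n^2=\mathbb E\mathcal V(x_n)^2$ and $\Xi_n^2=\mathbb E\|\xi_n\|_2^2$. By (10), Minkowski's inequality and orthogonality of martingale differences, for large $n$,
$$\begin{aligned}U_{n+1}&\le(1-\lambda''\alpha_{n+1})U_n+O(\alpha_{n+1}\Xi_n),\\ \Xi_{n+1}^2&=(1-\alpha_{n+1})^2\Xi_n^2+\alpha_{n+1}^2\mathbb E\|M_{n+1}\|_2^2.\end{aligned}$$

We use Chung's lemma [9]. If $z_n\ge0$ and $z_{n+1}\le(1-a/n)z_n+O(n^{-1-a'})$ for large $n$, with distinct $a,a'>0$, then $z_n=O(n^{-\min\{a,a'\}})$. Together with (9), and with $\lambda''$ arbitrarily close to $\lambda$, it gives
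$$\Xi_n\le n^{-\min\{c,1/2\}+o(1)},\qquad U_n\le n^{-\min\{c\lambda,1/2\}+o(1)}.$$
The first claim follows from $\|Q_n\|_{\rm sp}\le2\|x_n\|+2\|\xi_n\|$.

By this claim and (9), $\mathbb E\|M_n\|_2^2$ is bounded. If $2c\lambda>1$, choose $\lambda''$ with $2c\lambda''>1$. A second application of Chung's lemma gives $\Xi_n,U_n=O(n^{-1/2})$. ∎

### 4.4 Lower Bounds

**Lemma 2.** *We have $\mathbb E\|Q_n\|_{\rm sp}^2=\Omega(n^{-\min\{2c,1\}})$.*

*Proof.* Actions $1$ and $2$ are identical at state $0$. Hence $\zeta_n=Q_n(0,1)-Q_n(0,2)$ satisfies
$$\zeta_{n+1}=(1-\alpha_{n+1})\zeta_n+\alpha_{n+1}Z_{n+1},$$
where, given the past, $Z_{n+1}$ is the difference of two independent copies of $r(0,1,Y)+V_{Q_n}(Y)$.

By Lemma 1, $\|Q_n\|_{\rm sp}\le p_0/2$ with probability tending to one. On that event, the values for $Y=s_\uparrow$ and $Y=s_\downarrow$ differ by at least $p_0/2$. So $\mathbb EZ_n^2$ is bounded away from zero for $n\ge n_1$, say. Orthogonality gives
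$$\mathbb E\zeta_n^2=\Omega\Big(\sum_{k=n_1}^nk^{-2}(k/n)^{2c}\Big)=\Omega(n^{-\min\{2c,1\}}).\qquad∎$$

**Lemma 3.** *If $\mathsf Z$ does not halt and $2c\gamma<1$, then $\liminf_nn^{c\gamma}\|Q_n\|_{\rm sp}>0$ with positive probability.*

*Proof.* Take $x^\star$ from Theorem 2(ii). Let $v^\star(0)=0$ and $Lv^\star=\theta x^\star$, where $\theta>0$ is so small that $q=Pv^\star$ has $\|q\|\le p_0/16$.

*Step 1: steering to $q$.* We exhibit a sequence of sample values along which $Q_n\to q$, up to an additive constant.

First let every sample be state $0$. Step $n$ then multiplies the span by $1-\alpha_n$. Continue until the span is at most $p_0/16$ and the stepsize is at most $p_0/8$. The iteration commutes with constant shifts, so we may now assume $\|Q_n-q\|\le p_0/8$.

From then on, let $Y^{n+1}_{s,a}=s_\uparrow$ if $Q_n(s,a)<q(s,a)$, and let it be $s_\downarrow$ otherwise. While $\|Q_n-q\|\le p_0/8$, the span of $Q_n$ is at most $3p_0/8$. The selected reward differs from $1/2$ by at least $p_0/2$. Each entry therefore moves in the selected direction, by an amount in $[\alpha_{n+1}p_0/8,\ \alpha_{n+1}]$. Thus
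$$\|Q_{n+1}-q\|\le\max\{\|Q_n-q\|-\alpha_{n+1}p_0/8,\ \alpha_{n+1}\}.$$
The bound $p_0/8$ persists, and $Q_n\to q$.

For every $n_0$, the first $n_0$ rounds take these values with positive probability. Condition on this event and set $v_{n_0}=v^\star$. Then $\|\xi_{n_0}\|\to0$ as $n_0\to\infty$.

*Step 2: the remaining noise.* Choose $\mu_1$ with $\gamma<\mu_1<\min\{1,1/(2c)\}$. Let $t_n=\sum_{k=n_0+1}^n\alpha_k$. Comparison with an integral gives
$$e^{t_n}\le\Big(\frac{n+K_0}{n_0+K_0}\Big)^c,\qquad\alpha_n\le\alpha_{n_0}e^{-t_n/c}.\tag{11}$$
The factors $(1-\alpha_n)e^{\mu_1\alpha_n}$ lie in $[0,1]$. Summation by parts therefore yields
$$\sup_{n\ge n_0}e^{\mu_1t_n}\|\xi_n\|\le\|\xi_{n_0}\|+2\sup_{n>n_0}\Big\|\sum_{k=n_0+1}^ne^{\mu_1t_k}\alpha_kM_k\Big\|.$$
By Doob's inequality, (9) and (11), the last supremum has second moment $O(\sum_{k>n_0}k^{2c\mu_1-2}\log^2k)$, which tends to zero. So, for any $\delta'>0$ and all large $n_0$, with conditional probability at least $1/2$,
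$$\|\xi_n\|\le\delta'e^{-\mu_1t_n}\quad\text{for all }n\ge n_0.\tag{12}$$

*Step 3: persistence.* Interpolate linearly with $x(t_n)=x_n$, and put $X(t)=e^{\gamma t}x(t)/\theta$. Then $X(0)=x^\star$. By (10) and homogeneity, on $(t_n,t_{n+1})$,
$$\dot X=(1-\gamma)\Phi(X)+O\big(\alpha_{n+1}\|X(t_n)\|+e^{\gamma t}\|\xi_n\|\big).$$
Set $\mu=\mu_1-\gamma\in(0,1/c)$. By (11) and (12), the error is
$$O\Big((\alpha_{n_0}+\delta')\,e^{-\mu t}\sup_{s\le t}\|X(s)\|\Big),$$
with a constant independent of $n_0$ and $\delta'$.

Choose $\delta'$ small and then $n_0$ large. Theorem 2(ii) applies after rescaling time by $1-\gamma$. With (7), it gives
$$\|Q_n\|_{\rm sp}\ge\|V_{Q_n}\|_{\rm sp}\ge\|LTv_n\|-2\|\xi_n\|\ge\frac{(1-\gamma)\theta}{2N}e^{-\gamma t_n}-2\delta'e^{-\mu_1t_n}.$$
The claim follows from $\mu_1>\gamma$ and (11). ∎

### 4.5 Proofs of the Rates and Uncomputability

**Proof of Theorem 1(ii).** By (8), it suffices to estimate $\mathbb E\|Q_n\|_{\rm sp}^2$. Lemma 1 gives both upper bounds. Lemma 2 gives the lower bound when $2c\lambda>1$ or when $\mathsf Z$ halts. In the remaining case $\lambda=\gamma$, and Lemma 3 together with Fatou's lemma gives $\Omega(n^{-2c\lambda})$. ∎

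**Proof of Corollary 1.** For (i), fix $\Lambda>2/\eta$ and take $c=1$. The first rate occurs on $\mathcal M(\mathsf Z,\Lambda)$ if $\mathsf Z$ halts, and the second occurs otherwise.

For (ii), a constant-factor approximation would separate $1/2$ from $\Lambda/2$ for large $\Lambda$. Next, fix $\Lambda$. An algorithm returning sufficient constants must return at least $\Lambda/2$ whenever $\mathsf Z$ does not halt. If it returned less for every halting $\mathsf Z$, it would decide halting. So it returns $c\ge\Lambda/2\ge K/(2C)$ on some halting instance, and that instance has $K\ge\Lambda$.

For (iii), take $\Lambda=3$. Each $\mathbb E\rho_n^2$ is a rational number that can be computed by enumerating the samples. Given the proposed algorithm, $\mathsf Z$ would run forever if and only if $n\,\mathbb E\rho_n^2>A(\mathcal M(\mathsf Z,3))$ for some $n$. Searching for such an $n$ while running $\mathsf Z$ would decide halting. ∎

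## 5 Conclusion

Linear regularity supplies a computable stepsize constant that guarantees the $O(1/n)$ rate of RVI $Q$-learning. We have shown that no computable choice stays within a constant factor of the threshold on every MDP. The choice of [13] is at most $2^9K^2$ times $\max\{c^\star,1/2\}$, and every computable choice loses a factor of order $K$ on some instances.

We do not know the optimal factor between these two orders. Our construction also needs a number of actions that grows with the machine, and the two-action case remains open.

**Disclosure of AI Use.** This paper, including its proofs, was produced by an AI system and has not been independently verified.

## Appendix A: Supporting Lemmas

A *stack machine* has finitely many control states, five stacks over a finite alphabet, and a partial transition table. Given the control state and the five top symbols, a table entry specifies the next control state and one operation per stack: push, pop, or none. The machine *fails* when no entry applies. A configuration consists of a control state and five infinite words.

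**Lemma 4.** *From $\mathsf Z$ one can compute a stack machine with the following properties.*

*(a) If $\mathsf Z$ halts, the run from every configuration fails.*

*(b) Otherwise, there is an infinite run that never removes a symbol present initially. After $t$ steps of this run, each stack has grown by $O(\log^2t)$ symbols.*

*Proof.* Name the stacks $\mathsf A,\mathsf B,\mathsf C_1,\mathsf C_2,\mathsf H$. The first four hold *cells* and *walls*. A counter of $\mathsf Z$ is the number of cells above the first wall of $\mathsf C_i$. On $\mathsf A$ and $\mathsf B$, we also allow a symbol $\star$ that acts as an inexhaustible cell: popping it leaves it in place. Let $|\mathsf A|,|\mathsf B|\in\mathbb N\cup\{\infty\}$ be the numbers of cells that can be popped before a wall appears. The control stores a state $z$ of $\mathsf Z$.

The operation Step fails if $z$ is the halting state. Otherwise it executes one instruction of $\mathsf Z$ and records the old state and the counter operation on $\mathsf H$. The operation Undo pops such a record and reverses it. Return addresses are also kept on $\mathsf H$. Reading a symbol of the wrong kind causes failure. The program is as follows.

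> **Explore**
> 1. Push $z$ on $\mathsf H$, push walls on $\mathsf C_1,\mathsf C_2$, and set $z$ to the initial state.
> 2. While $|\mathsf A|>0$: pop $\mathsf A$; Step; Recurse; push a cell on $\mathsf B$.
> 3. While $|\mathsf B|>0$: pop $\mathsf B$; Recurse; Undo; push a cell on $\mathsf A$.
> 4. Pop $\mathsf C_1,\mathsf C_2$, pop $z$ from $\mathsf H$, and return.
>
> **Recurse**
> Push a wall on $\mathsf A$; exchange the names $\mathsf A,\mathsf B$; call Explore; exchange the names back; pop $\mathsf A$.

Define the *size* of an execution of Recurse as the value $m$ of $|\mathsf B|$ at its start. For finite $m$, it attempts the first $m$ steps of $\mathsf Z$ from zero counters. Its inner calls have sizes $0,\dots,m-1$ and then $m-1,\dots,0$.

By induction on $m$, it fails if $\mathsf Z$ halts in fewer than $m$ steps. Otherwise it returns with $z$ and all stacks restored. An execution of infinite size also fails if $\mathsf Z$ halts, since its inner calls have finite sizes.

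(a) Suppose that $\mathsf Z$ halts after $h$ steps and that some run never fails. Every Recurse started during the run has size at most $h$ and has no net effect. We treat these executions as single instructions.

After finitely many instructions, the run reaches a loop test. Each full pass through line 2 starts a Recurse and increases $|\mathsf B|$, so that loop ends. At any test in line 3 we must have $|\mathsf B|\le h+1$. So that loop also ends, having moved the cells of $\mathsf B$ to $\mathsf A$. The run then returns to an address on $\mathsf H$ and resumes in line 2 or 3. It therefore makes infinitely many such returns.

Let $a_i$ be the value of $|\mathsf A|$ at the $i$th return. After the names are exchanged back, $|\mathsf B|=a_i$. Whichever line is resumed, the program pushes one further cell, reaches the test of line 3 with $|\mathsf B|\ge a_i$, and gathers these cells on $\mathsf A$. Hence $a_i\le h+1$ and $a_{i+1}\ge a_i+1$ for every $i$, a contradiction.

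(b) Start at line 1, with $\star$ on top of $\mathsf A$ and walls on top of the other stacks. The run makes calls of sizes $0,1,2,\dots$ and never fails or removes an initial symbol. A call of size $m$ takes at least $2^m$ steps and uses $O(m^2)$ stack space. This gives the stated bound. ∎

**Lemma 5.** *From $\mathsf Z$ one can compute a finite disjoint union $U\subset[0,1]^6$ of closed rational boxes, and PL maps $G,G^-:\mathbb R^6\to[0,1]^6$ with $G^-(G(u))=u$ on $U$, such that the following hold.*

*(a) If $\mathsf Z$ halts, $G$ has no infinite orbit in $U$.*

*(b) Otherwise, $G$ has an orbit $(u_j^\star)$ at positive distance from the complement of $U$. For every $\mu>0$ and all small $\delta$, any finite sequence with $u_0=u^\star_0$ and $\|u_{j+1}-G(u_j)\|\le\delta e^{-\mu j}$ satisfies $\|u_j-u_j^\star\|\le C_\mu\delta$. The constants do not depend on its length.*

*Proof.* Add a sixth stack to the machine of Lemma 4, and push on it the table entry used at each step. Its top symbol then determines the control state, with a special symbol for the initial state. Number the symbols of each stack within $\{1,\dots,m\}$, and set
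$$\beta=2m+1,\qquad\iota_a(u)=(u+2a-1)/\beta,\qquad I_a=\iota_a([0,1]).$$
The intervals $I_a$ are disjoint and lie in $[1/\beta,1-1/\beta]$.

Let $U$ be the union of the boxes $I_{a_1}\times\dots\times I_{a_6}$ for which the table has an entry. On such a box, $G$ acts coordinatewise: by $\iota_a$ to push $a$, by $\iota_a^{-1}$ to pop $a$, and by the identity otherwise. The sixth coordinate of $G(u)$ identifies the entry used, so $G$ is injective on $U$.

Both $G$ and its inverse are thus affine on finitely many disjoint closed boxes. Extend a coordinate function that equals $\ell_E$ on each box $E$ by $\max_E\{\ell_E(u)-C'\operatorname{dist}(u,E)\}$, with $C'$ large, and truncate it to $[0,1]$. This defines the PL maps $G$ and $G^-$.

(a) Assign to a number $u\in I_a$ the word consisting of $a$ followed by the word of $\iota_a^{-1}(u)$. Assign the empty word to all other numbers. Along an orbit in $U$, the six words evolve as the stacks do and are never empty. Padding finite words arbitrarily, we see that an infinite orbit would give an infinite run.

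(b) Use the run of Lemma 4(b), and encode a stack with initial top symbol $a$ by $\iota_a(1/2)$. Each coordinate of each $u_j^\star$ has the form $\iota_a(u)$ with $u\in[1/\beta,1-1/\beta]$. Hence the ball of radius $\beta^{-2}$ about $u^\star_j$ lies in one box of $U$.

If a stack has grown by $H(j)\ge0$ symbols at time $j$, then the slope of its coordinate from time $j$ to time $k$ is
$$\beta^{H(j)-H(k)}\le\beta^{H(j)}=e^{O(\log^2j)}.$$
For the sixth stack, the slope is at most $1$. As long as $u_j$ and $u_j^\star$ lie in the same boxes, the accumulated error is therefore at most
$$\delta\sum_{j\ge0}e^{-\mu j+O(\log^2(j+2))}=C_\mu\delta.$$
When $C_\mu\delta<\beta^{-2}$, induction shows that they always do. ∎

## Appendix B: Simulation in Continuous Time

**Proof of Proposition 1.** Write $\operatorname{sat}z=\operatorname{clip}(z,1)$, and define, coordinatewise in $z$,
$$k(s,z)=\tfrac12\big[\operatorname{sat}(s+\operatorname{sat}z)-\operatorname{sat}s\big].$$
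This PL function vanishes for $|s|\ge2$, has the sign of $z$ or is zero, and satisfies $\int k(s,z)\,ds=\operatorname{sat}z$.

Let $L_0\ge1$ be an integer Lipschitz constant for the composition of the three successive updates
$$y\leftarrow y+G(u),\qquad u\leftarrow u+\operatorname{sat}(y-G^-(y)),\qquad y\leftarrow y-\operatorname{sat}u.\tag{13}$$
For $u\in U$, this composition sends $(u,0)$ to $(G(u),0)$.

On $w=(\tau,\sigma,u,y)\in\mathbb R^{2+6+6}$, define $g$ by
$$\begin{aligned}
\dot\tau&=\operatorname{sat}\sigma,\qquad\dot\sigma=-\operatorname{sat}\tau,\\
\dot u&=k(\tau-6,\ y-G^-(y)),\\
\dot y&=k(\tau-2,\ G(u))+k(\tau-10,\ -u)-L_0\operatorname{clip}\big(y,(2-|\tau-14|)_+\big),
\end{aligned}$$
with the last two right-hand sides further clipped at level $(2L_0+2)\sigma_+$. This clipping has no effect for $\sigma\ge1$, and it freezes $(u,y)$ for $\sigma\le0$. The field $g$ is bounded and PL.

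Let $\Omega$ be the set defined by the following conditions:

- $20\le|\tau|+|\sigma|\le30$ and $\|(u,y)\|\le2$;
- if $-2<\tau<0$ and $\sigma>0$, then $u\in U$ and $\|y\|\le1/L_0$.

It is a finite union of rational polytopes. Hence it is the zero set of a computable PL function $\psi$ with values in $[0,1]$.

*The return map.* The clock $(\tau,\sigma)$ moves clockwise around the closed level curves of $\int_0^\tau\operatorname{sat}+\int_0^\sigma\operatorname{sat}$. This quantity lies between $|\tau|+|\sigma|-1$ and $|\tau|+|\sigma|$.

Consider a curve on which $|\tau|+|\sigma|\ge20$. The pair $(u,y)$ changes only while $\sigma\ge4$ and $\tau$ crosses $[0,16]$ at unit speed. The intervals $[0,4]$, $[4,8]$ and $[8,12]$ perform the updates (13) exactly. During $[12,16]$, $u$ is fixed and $\|y\|$ does not increase. If $\|y\|\le1$, it shrinks during that interval by a factor of at least $e^{2L_0}\ge2L_0$.

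Consequently, the return map to the section $\Sigma=\{\tau=-1,\ \sigma>0\}$ satisfies
$$\sigma'=\sigma,\qquad\|u'-G(u)\|\le L_0\|y\|,\qquad\|y'\|\le\tfrac12\|y\|\tag{14}$$
whenever $u\in U$ and $\|y\|\le1/L_0$.

*Part (a).* Suppose that a solution stays in $\Omega$, and let $(u_j,y_j)$ be its successive values on $\Sigma$. Then $u_j\in U$, and (14) gives $y_j\to0$ and $u_{j+1}-G(u_j)\to0$. The accumulation points of $(u_j)$ form a non-empty subset of $U$ that $G$ maps into itself. By Lemma 5(a), $\mathsf Z$ does not halt.

*Part (b).* Take $w^\star=(-1,25,u^\star_0,0)$. Its exact trajectory has $25\le|\tau|+|\sigma|\le26$. It also has $u,y\in[0,1]^6$, because each coordinate moves monotonically during each update. On the $j$th approach to $\tau=0$ with $\sigma>0$, the pair $(u,y)$ rests at $(u^\star_j,0)$. Since $g$ is bounded, Lemma 5(b) shows that this trajectory keeps a positive distance from the complement of $\Omega$. Let $\Omega'$ be a sufficiently small closed neighborhood of it.

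We may assume $\mu<\log2$. Let $(\sigma_j,u_j,y_j)$ be the successive values on $\Sigma$ of a perturbed path. Suppose inductively that, up to index $j$, they lie in a fixed small neighborhood of the exact values.

A turn of the clock has bounded duration and lasts at least one time unit. Compare the next turn with the exact solution from the same starting point. Gronwall's inequality, transversality to $\Sigma$ and (14) give
$$\begin{aligned}
|\sigma_{j+1}-\sigma_j|&=O(\delta e^{-\mu j}),\\
\|y_{j+1}\|&\le\tfrac12\|y_j\|+O(\delta e^{-\mu j}),\\
\|u_{j+1}-G(u_j)\|&\le L_0\|y_j\|+O(\delta e^{-\mu j}),
\end{aligned}$$
with constants independent of $j$. Hence $\sigma_{j+1}=25+O(\delta)$ and $\|y_{j+1}\|=O(\delta e^{-\mu j})$. Lemma 5(b) then gives $u_{j+1}=u^\star_{j+1}+O(\delta)$. For small $\delta$, this closes the induction.

By Gronwall's inequality again, every complete or partial turn stays within $O(\delta)$ of the corresponding exact turn. It therefore stays in $\Omega'$.

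Finally, divide all coordinates by $60$ and slow time by a constant factor. This gives $\Omega\subset[-\frac12,\frac12]^{14}$ and $\|g\|\le1$, and it preserves (a) and (b). ∎
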